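# Nyström type subsampling analyzed by a single comparison of functional values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriukova, Pereverzyev Jr and Tkachenko proved that Nyström subsampling keeps the capacity independent learning rate of kernel ridge regression under general source conditions. We give a short, self-contained proof of their theorem. It compares the values of the regularized empirical risk at the Nyström approximant and at the projected target function. By the Pythagorean theorem, projecting the target lowers the penalty, and this gain covers the increase in the risk. Therefore no rate is needed for the projection error, and no perturbation inequalities are needed for functions of operators. The assumption of operator monotonicity can be dropped.

**Keywords:** Nyström subsampling, kernel ridge regression, regularization, source condition, learning rate

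## 1. Introduction

Kernel ridge regression (KRR) is a basic method of supervised learning. Given a training set $\mathbf z=\{(x_i,y_i)\}_{i=1}^N$ and a parameter $\alpha>0$, it minimizes

$$T(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\alpha\|f\|_{\mathsf K}^2 \tag{1}$$

over the reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$ of a kernel $\mathsf K$. A direct implementation costs at least of order $N^2$ operations, which rules it out for big data.

Nyström subsampling [17, 19] selects a subsample $\mathbf z^\nu\subset\mathbf z$ of size $m$ and minimizes (1) over the span $V$ of the corresponding functions $\mathsf K_{x_i}=\mathsf K(\cdot,x_i)$. The cost is then $O(Nm^2)$. Let $\mathrm P$ be the orthogonal projector onto $V$, $\mathrm S_{\mathbf z}$ the sampling operator and $\mathbf Y=(y_i)$. The normal equation gives the minimizer as

$$f^\alpha_{\mathbf z,\mathbf z^\nu}=(\mathrm P\mathrm S_{\mathbf z}^*\mathrm S_{\mathbf z}\mathrm P+\alpha\mathrm I)^{-1}\mathrm P\mathrm S_{\mathbf z}^*\mathbf Y. \tag{2}$$

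One wants to know when this approximant is as accurate as KRR.

For fixed design, the question can be settled by comparing kernel matrices [1, 14]. For random design and Hölder smoothness, it was answered by Rudi, Camoriano and Rosasco [16], who bound a sample error, an approximation error and a computational error.

Kriukova, Pereverzyev Jr and Tkachenko [9, theorem 2] treated targets of the form $f^\dagger=\varphi(\mathbf C)v^\dagger$, where $\mathbf C$ is the covariance operator. They split the error of (2) into three terms and then split these further. Besides the qualification of the Tikhonov filter, their proof needs three results from [12]:

- a perturbation inequality for operator monotone functions;
- a bound for $(\mathrm I-\mathrm P)\varphi(\mathbf C)$;
- a bound for $\mathrm P\varphi(\mathbf C)\mathrm P-\varphi(\mathrm P\mathbf C\mathrm P)$.

The operator approach has since been extended to other filters, to capacity dependent rates and to targets outside $\mathcal H_{\mathsf K}$ [10, 11, 15, 18]. Another available tool is Céa's lemma, which identifies (2) as a best approximation of the full KRR solution [6, proposition 3.9]. To obtain a rate from it, one must still bound both the error of KRR and the error of best approximation.

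In the present study we prove the theorem of [9] from the inequality $T(f^\alpha_{\mathbf z,\mathbf z^\nu})\le T(\mathrm Pf^\dagger)$. The idea is as follows. Put $r=\mathrm Pf^\dagger-f^\dagger$, and let $\Delta$ be the approximation power of $V$, defined in (3) below. Replacing $f^\dagger$ by $\mathrm Pf^\dagger$ raises the expected risk by at most $\Delta^2\|r\|_{\mathsf K}^2$. It lowers the penalty by exactly $\alpha\|r\|_{\mathsf K}^2$. So for $\Delta^2\le\alpha/2$ the projection costs nothing apart from sampling noise, *however large $r$ is*.

The projector and the source condition therefore enter in separate inequalities, and their interaction never has to be estimated. We use neither formula (2), nor the results of [12], nor a learning rate for full KRR. The only result quoted is McDiarmid's inequality.

Several ingredients have a long history. Deriving rates from the minimizing property, with the source condition used as a bound on a linear functional, is classical in regularization theory [5, 8]; see [3] for random design. The projected target serves as a comparison element in the Nyström analysis of [4], where the projection contributes an additive error term. What we add is the cancellation just described, which we have not met in earlier analyses of the Nyström method, and the proof that results from it.

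Section 2 contains the assumptions, the statements and the proofs. Section 3 explains how the condition on the subsample translates into a choice of its size.

## 2. Approximation power, source condition and learning rate

We work in the setting of [9]. The pairs $(x_i,y_i)$ are drawn independently from a distribution $\rho$ on $X\times[-D,D]$, where $X\subset\mathbb R^d$ is closed. The kernel is continuous and $\mathsf K(x,x)\le\kappa^2$. The expected risk $\mathcal E(f)=\int(f(x)-y)^2\,\mathrm d\rho$ is assumed to attain its minimum over $\mathcal H_{\mathsf K}$ at $f^\dagger$, and we put $F=\|f^\dagger\|_{\mathsf K}$. For $\delta\in(0,1)$ we write $L_\delta=1+\log\frac1\delta$, which is of order $\log\frac1\delta$ for $\delta\le\frac12$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal H_{\mathsf K}$. The covariance operator and its empirical version are

$$\mathbf C=\mathbb E\,\mathsf K_x\otimes\mathsf K_x,\qquad \mathbf C_{\mathbf z}=\frac1N\sum_{i=1}^N\mathsf K_{x_i}\otimes\mathsf K_{x_i}.$$

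Both are compact, self-adjoint and non-negative. For $u\in\mathcal H_{\mathsf K}$ we write

$$\|u\|_\rho^2=\mathbb E\,u(x)^2=\langle\mathbf Cu,u\rangle,\qquad \|u\|_{\mathbf z}^2=\frac1N\sum_{i=1}^Nu(x_i)^2=\langle\mathbf C_{\mathbf z}u,u\rangle,$$

and $\|u\|_\alpha^2=\|u\|_\rho^2+\alpha\|u\|_{\mathsf K}^2$.

The approximation power of a closed subspace $V$ with orthogonal projector $\mathrm P$ is

$$\Delta(V)=\|\mathbf C^{1/2}(\mathrm I-\mathrm P)\|=\sup\{\|u\|_\rho:\ u\perp V,\ \|u\|_{\mathsf K}\le1\}. \tag{3}$$

For the Nyström subspace it is denoted by $\Delta_m$. In [9] it is assumed that, for some $\beta,\beta_1,c_\beta>0$,

$$\Delta_m\le c_\beta L_\delta^{\beta_1}m^{-\beta}\quad\text{with probability at least }1-\delta. \tag{4}$$

The source condition reads

$$f^\dagger=\varphi(\mathbf C)v^\dagger,\qquad\|v^\dagger\|_{\mathsf K}\le R. \tag{5}$$

Here $\varphi$ is non-decreasing on $[0,a]$ with $a>\|\mathbf C\|$, $\varphi(0)=0$, $\varphi>0$ on $(0,a]$, and $\varphi^2$ is concave. In [9], $\varphi$ is also required to be operator monotone. We do not need this.

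The effect of random sampling is measured by one number,

$$\varepsilon=\big(\|\mathbf C_{\mathbf z}-\mathbf C\|_{\mathrm{HS}}^2+\|\xi\|_{\mathsf K}^2\big)^{1/2},\qquad\text{where }\ \xi=\frac1N\sum_{i=1}^N(y_i-f^\dagger(x_i))\mathsf K_{x_i}$$

and HS refers to the Hilbert–Schmidt norm. By definition, every $u\in\mathcal H_{\mathsf K}$ satisfies

$$\big|\|u\|_{\mathbf z}^2-\|u\|_\rho^2\big|\le\varepsilon\|u\|_{\mathsf K}^2,\qquad|\langle\xi,u\rangle|\le\varepsilon\|u\|_{\mathsf K}. \tag{6}$$

Moreover, with probability at least $1-\delta$,

$$\varepsilon\le2B\sqrt{L_\delta/N},\qquad B=\kappa^2+\kappa(D+\kappa F). \tag{7}$$

Bounds of this kind are standard [2], but we include the argument. The vectors

$$\zeta_i=\big(\mathsf K_{x_i}\otimes\mathsf K_{x_i},\ (y_i-f^\dagger(x_i))\mathsf K_{x_i}\big)$$

are independent elements of the Hilbert space $\mathrm{HS}\oplus\mathcal H_{\mathsf K}$, of norm at most $B$. Their mean is $(\mathbf C,0)$, because the derivative of $\mathcal E$ vanishes at $f^\dagger$. Hence $\varepsilon=\|N^{-1}\sum_i(\zeta_i-\mathbb E\zeta_i)\|$, and $\mathbb E\varepsilon^2\le B^2/N$.

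McDiarmid's inequality [13] concerns a function of $N$ independent variables that changes by at most $h$ when one variable is changed. It states that the function exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(Nh^2))$. For $\varepsilon$ we can take $h=2B/N$. Thus $\varepsilon\le B\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt N$ with probability at least $1-\delta$, which implies (7).

Finally, let $\Theta(t)=t\varphi(t)$ and $\Theta_{1/2}(t)=\sqrt t\,\varphi(t)$. Both functions are strictly increasing. We consider any $N$ for which

$$\alpha_{\mathbf z}=\Theta^{-1}(N^{-1/2}),\qquad\tau_{\mathbf z}=\Theta_{1/2}^{-1}(N^{-1/2}) \tag{8}$$

are defined. The result to be proved is the following.

**Theorem 1 ([9, theorem 2]).** *Assume (4) and (5). If the subsample is chosen so that*

$$\Delta_m\le\sqrt{\tau_{\mathbf z}}, \tag{9}$$

*then with probability at least $1-\delta$*

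$$\|f^\dagger-f^{\alpha_{\mathbf z}}_{\mathbf z,\mathbf z^\nu}\|_\rho\le c\,\varphi(\alpha_{\mathbf z})\sqrt{\alpha_{\mathbf z}}\;L_\delta^{\beta_2}, \tag{10}$$

*where $\beta_2=\max\{1,\beta_1\}$ and $c$ does not depend on $N$, $m$ or $\delta$.*

We shall show that, on the event (7), the bound (10) holds with exponent $1$ in place of $\beta_2$, simultaneously for all subsamples satisfying (9). This follows from a deterministic statement.

**Theorem 2.** *Assume (5) and let $0<\alpha\le a$. Let $V\subset\mathcal H_{\mathsf K}$ be any closed subspace, possibly depending on $\mathbf z$, with $\Delta(V)^2\le\alpha/2$. Then the minimizer $\hat f$ of $T$ over $V$ satisfies*

$$\|\hat f-f^\dagger\|_\alpha\le\Big(1+\frac\varepsilon\alpha\Big)\Big(2R\varphi(\alpha)\sqrt\alpha+(F+4)\frac{\varepsilon}{\sqrt\alpha}\Big). \tag{11}$$

Before giving the proofs, we compare the two conditions on the subspace. Let $\alpha=\alpha_{\mathbf z}\le1$. Concavity gives $\varphi^2(\alpha^{3/2})\ge\alpha^{1/2}\varphi^2(\alpha)$, so $\Theta_{1/2}(\alpha^{3/2})\ge\alpha\varphi(\alpha)=N^{-1/2}$. Hence

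$$\tau_{\mathbf z}\le\alpha_{\mathbf z}^{3/2}\qquad\text{whenever }\alpha_{\mathbf z}\le1. \tag{12}$$

For $\alpha_{\mathbf z}\le1/4$, theorem 2 thus asks less of the subsample than (9) does, and the conclusions of [9] on subquadratic complexity remain valid.

Both of our weaker hypotheses have precedents. A condition of the form $\Delta_m^2=O(\alpha)$ is used in [11, 16], and operator monotonicity was removed for learning without subsampling in [7].

**Proof of theorem 2.** Expanding the squares in (1) gives, for every $u\in\mathcal H_{\mathsf K}$,

$$T(f^\dagger+u)-T(f^\dagger)=\|u\|_{\mathbf z}^2+\alpha\|u\|_{\mathsf K}^2+2\alpha\langle f^\dagger,u\rangle-2\langle\xi,u\rangle. \tag{13}$$

We use this identity twice.

*First take $u=r=\mathrm Pf^\dagger-f^\dagger$.* Since $r\perp V$, we have

$$\langle f^\dagger,r\rangle=-\|r\|_{\mathsf K}^2,\qquad\|r\|_{\mathsf K}\le F,\qquad\|r\|_\rho^2\le\tfrac\alpha2\|r\|_{\mathsf K}^2.$$

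The first relation reverses the sign of the penalty in (13). The other two, together with (6), give $\|r\|_{\mathbf z}^2\le\frac\alpha2\|r\|_{\mathsf K}^2+\varepsilon F\|r\|_{\mathsf K}$. With $s=(F+2)\varepsilon/\sqrt\alpha$ we obtain

$$\begin{aligned}T(\mathrm Pf^\dagger)-T(f^\dagger)&=\|r\|_{\mathbf z}^2-\alpha\|r\|_{\mathsf K}^2-2\langle\xi,r\rangle\\&\le-\tfrac\alpha2\|r\|_{\mathsf K}^2+s\sqrt\alpha\,\|r\|_{\mathsf K}\ \le\ \tfrac12s^2.\end{aligned} \tag{14}$$

*Next take $u=e=\hat f-f^\dagger$.* On $[0,a]$ we have $\varphi^2(t)\le\varphi^2(\alpha)(t+\alpha)/\alpha$, by monotonicity for $t\le\alpha$ and by concavity for $t\ge\alpha$. Expanding $e$ in an eigenbasis of $\mathbf C$, we get $\|\varphi(\mathbf C)e\|_{\mathsf K}\le\varphi(\alpha)\|e\|_\alpha/\sqrt\alpha$. Since $\langle f^\dagger,e\rangle=\langle v^\dagger,\varphi(\mathbf C)e\rangle$ and $\|e\|_{\mathsf K}\le\|e\|_\alpha/\sqrt\alpha$, the linear terms of (13) satisfy

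$$\alpha|\langle f^\dagger,e\rangle|+|\langle\xi,e\rangle|\le b\|e\|_\alpha,\qquad b=R\varphi(\alpha)\sqrt\alpha+\varepsilon/\sqrt\alpha.$$

For the quadratic terms, (6) gives

$$\|e\|_\alpha^2\le\|e\|_{\mathbf z}^2+(\alpha+\varepsilon)\|e\|_{\mathsf K}^2\le q\big(\|e\|_{\mathbf z}^2+\alpha\|e\|_{\mathsf K}^2\big),\qquad q=1+\varepsilon/\alpha.$$

Therefore

$$T(\hat f)-T(f^\dagger)\ge q^{-1}\|e\|_\alpha^2-2b\|e\|_\alpha. \tag{15}$$

Since $T(\hat f)\le T(\mathrm Pf^\dagger)$, (14) and (15) yield $\|e\|_\alpha^2\le q(2b\|e\|_\alpha+s^2)$. If $\|e\|_\alpha>s$, division by $\|e\|_\alpha$ gives $\|e\|_\alpha\le q(2b+s)$. If $\|e\|_\alpha\le s$, the same bound holds because $q\ge1$. This is (11). $\square$

**Proof of theorem 1.** Write $\alpha=\alpha_{\mathbf z}$ and $\hat f=f^{\alpha}_{\mathbf z,\mathbf z^\nu}$. Suppose that (7) holds and that $\Delta_m^2\le A\tau_{\mathbf z}$ for a constant $A\ge1$. Condition (9) is the case $A=1$; a larger $A$ is used in section 3. Put $\alpha_0=1/(4A^2)$.

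If $\alpha\le\alpha_0$, then $\Delta_m^2\le\alpha/2$ by (12), so theorem 2 applies. By (7) and (8), $\varepsilon\le2B\sqrt{L_\delta}\,\alpha\varphi(\alpha)$. Substituting this into (11) and using $L_\delta\ge1$, we find

$$\|\hat f-f^\dagger\|_\rho\le2\big(1+2B\varphi(a)\big)\big(R+B(F+4)\big)\,\varphi(\alpha)\sqrt\alpha\;L_\delta.$$

The case $\alpha>\alpha_0$ affects only the constant. Indeed, $\alpha\|\hat f\|_{\mathsf K}^2\le T(\hat f)\le T(0)\le D^2$ gives $\|\hat f-f^\dagger\|_\rho\le\kappa(2AD+F)$, while $\varphi(\alpha)\sqrt\alpha\,L_\delta\ge\Theta_{1/2}(\alpha_0)>0$. $\square$

The argument does not owe its brevity to the capacity independent setting. Capacity dependent analyses such as [16] replace (6) by relative bounds, for instance

$$\big|\|u\|_{\mathbf z}^2-\|u\|_\rho^2\big|\le\tfrac14\|u\|_\alpha^2,\qquad|\langle\xi,u\rangle|\le\sigma\|u\|_\alpha.$$

Suppose that these hold and that $\Delta(V)^2\le\alpha/3$. Then $\|r\|_\rho^2-\alpha\|r\|_{\mathsf K}^2\le-\frac12\|r\|_\alpha^2$, so the left-hand side of (14) is at most $-\frac14\|r\|_\alpha^2+2\sigma\|r\|_\alpha\le4\sigma^2$. Also, (15) holds with $q=4/3$ and $b=R\varphi(\alpha)\sqrt\alpha+\sigma$. The same comparison now gives $\|\hat f-f^\dagger\|_\alpha\le4\big(R\varphi(\alpha)\sqrt\alpha+\sigma\big)$.

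## 3. Dealing with randomness in the approximation power $\Delta_m$

Assumption (4) has not been used so far. Its role is to turn (9), a condition on a random quantity, into a rule for choosing $m$. There are two natural rules, and our proof covers both.

The first rule takes $m$ so large that $c_\beta L_\delta^{\beta_1}m^{-\beta}\le\sqrt{\tau_{\mathbf z}}$. Apply (4) and (7) with $\delta/2$ in place of $\delta$, and note that $L_{\delta/2}\le2L_\delta$. Both bounds hold together with probability at least $1-\delta$, and then $\Delta_m^2\le4^{\beta_1}\tau_{\mathbf z}$. The proof of theorem 1 with $A=4^{\beta_1}$ gives (10), again with exponent $1$ and with no further restriction on $N$ or $\delta$. The probability now accounts for both the sample and the subsample.

The second rule, discussed in [9], takes $m\asymp\tau_{\mathbf z}^{-1/(2\beta)}$ with no explicit reference to $\delta$. By (4) and (12), $\Delta_m^2=O(L_\delta^{2\beta_1}\alpha_{\mathbf z}^{3/2})$ with probability at least $1-\delta/2$. This is at most $\alpha_{\mathbf z}/2$ once $N\ge N_0(\delta)$. For such $N$, theorem 2 and (7) give (10) with exponent $1$ and a constant independent of $\delta$.

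The proof in [9] also takes $N$ large in dependence on $\delta$, and for the second rule this cannot be avoided. Let $x$ be uniform on $X=\{0,1\}$, and let $\mathsf K(x,x')=\mathbf 1_{\{x=x'\}}$, $y\equiv1$ and $\varphi(t)=\sqrt t$. A uniformly drawn subsample misses one of the two points with probability $2^{1-m}$. In that case $\Delta_m=2^{-1/2}$ and the error is at least $2^{-1/2}$; otherwise $\Delta_m=0$. So (4) holds with $\beta=\beta_1=1$ and $c_\beta=2$, and the rule gives $m\asymp N^{1/4}$. For $\delta=2^{-m}$ the right-hand side of (10) is $O(N^{-1/12})$, although the error is at least $2^{-1/2}$ with probability at least $2\delta$.
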